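# A short proof of strong convergence for a corrected algorithm for split generalized mixed equilibrium and nonspreading fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of a corrected form of the strong convergence theorem of Jolaoso, Oyewole, Okeke and Mewomo for a split generalized mixed equilibrium problem and a nonspreading mapping in real Hilbert spaces. The theorem is false as printed, and we make three corrections, all of which its original proof uses. The monotone mapping of the first problem is counted only once, the resolvent parameters stay uniformly below twice its constant of inverse strong monotonicity, and the stepsizes stay away from the ends of their interval. Examples show that none of these corrections can be omitted. Two other hypotheses of the theorem are removed. The proof rests on one recursive inequality and one weakly convergent subsequence, and needs neither a division into cases nor a lemma on real sequences.

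**Keywords:** split equilibrium problem, nonspreading mapping, viscosity approximation, self-adaptive stepsize, strong convergence

**MSC:** 47J25, 65K15, 65J15, 90C33

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Given $\Theta:C\times C\to\mathbb R$, $h:C\to H$ and a proper convex lower semicontinuous function $\phi:C\to\mathbb R\cup\{+\infty\}$, the Generalized Mixed Equilibrium Problem asks for $x\in C$ with $\phi(x)<\infty$ and

$$\Theta(x,y)+\langle hx,y-x\rangle+\phi(y)-\phi(x)\ge0,\quad\forall y\in C.\tag{1}$$

We write $GMEP(\Theta,h,\phi)$ for its solution set. The case $h=0$, $\phi=0$ is the equilibrium problem of Blum and Oettli [1].

As in the split feasibility problem of Censor and Elfving [2], two such problems, posed on $C\subset H_1$ and $Q\subset H_2$, can be coupled by a bounded linear operator $A:H_1\to H_2$. The resulting Split Generalized Mixed Equilibrium Problem has the solution set

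$$\Omega:=\{x\in GMEP(\Theta_1,h_1,\phi):Ax\in GMEP(\Theta_2,h_2,\varphi)\}.\tag{2}$$

Two classes of mappings will occur.

(i) A mapping $h$ is *$\theta$-inverse strongly monotone*, where $\theta>0$, if $\langle hx-hy,x-y\rangle\ge\theta\|hx-hy\|^2$ on its domain. It is then monotone and $1/\theta$-Lipschitz.

(ii) A mapping $S:C\to C$ is *nonspreading* [3] if $2\|Sx-Sy\|^2\le\|Sx-y\|^2+\|x-Sy\|^2$ for all $x,y\in C$. Its fixed point set is written $F(S)$.

In 2000, Moudafi [4] obtained strong convergence to a fixed point of a nonexpansive mapping $T$ by averaging it with a contraction $f$. In 2006, Marino and Xu [5] added a strongly positive operator $D$ and studied

$$x_{n+1}=\alpha_n\xi f(x_n)+(I-\alpha_nD)Tx_n.\tag{3}$$

Stepsizes for split problems that do not involve $\|A\|$ were studied by López et al. [6], and Dong and Yuan [7] added a momentum term to the Mann iteration. In 2018, Jolaoso, Oyewole, Okeke and Mewomo [8] combined these devices. Their main result [8, Theorem 3.6] asserts strong convergence to a point of $\Omega\cap F(S)$. Its proof shows, one at a time, that a series of residuals tend to zero. It treats separately the cases in which the distance to a solution is or is not eventually monotone, using a lemma of Xu [9] in the first and the index sequence of Maingé [10] in the second.

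Several ways of shortening such arguments are known. Saejung and Yotkaew [11] moved the case analysis into a lemma on real sequences, and Barros et al. [12] recently used an elementary lemma of a related kind in finite dimensions. Aoyama and Kohsaka [13] proved a general theorem for strongly quasi-nonexpansive sequences of mappings, and Aoyama [14] derived short proofs from theorems of this type. Closest to our argument is the idea of treating the residuals and the viscosity term together as a single remainder. We borrow this idea, which we recall from work of Xu and his coauthors (see [15, 16]).

The usual next step is to show that each part of the iteration moves the point very little once it stops reducing the distance to a solution. For the stepsizes used in [8] this implication fails (Example 4.4), so the general theorems do not apply directly.

The aim of this paper is a direct proof in which that step is unnecessary. Let $z$ be the expected limit and $e_n$ the residual of the second equilibrium problem at $Ax_n$. We follow the quantity

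$$\|x_n-z\|^2-c\|e_n\|^2$$

instead of $\|x_n-z\|^2$. All the residuals in its recursion then test the single point $x_{n+1}$, which is also the point appearing in the viscosity term. We never have to show that $y_n-x_n$ or $x_{n+1}-x_n$ tends to zero, and no result from [9–16] is needed. The momentum term is handled by a product bound, which removes the boundedness hypothesis (C4) of [8]. Its hypothesis (C3), $\beta_n\le\alpha_n^4$, is not needed either.

The statement printed in [8] is false. We prove it with the three corrections listed in Remark 3.4, and Section 4 shows that each is needed even when the other two are made.

## 2 Preliminaries

Strong and weak convergence are written $\to$ and $\rightharpoonup$. We use the contraction principle, the weak sequential compactness of closed balls, and the weak closedness of closed convex sets. We also use the characterization of the metric projection,

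$$z=P_Cx\iff z\in C\ \text{ and }\ \langle x-z,y-z\rangle\le0,\quad\forall y\in C,\tag{4}$$

and the inequality

$$\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle.\tag{5}$$

**Assumption 2.1.** The bifunction $\Theta:C\times C\to\mathbb R$ satisfies, for all $x,y,u\in C$:

- L1. $\Theta(x,x)=0$;
- L2. $\Theta(x,y)+\Theta(y,x)\le0$;
- L3. $\limsup_{t\downarrow0}\Theta(x+t(u-x),y)\le\Theta(x,y)$;
- L4. $\Theta(x,\cdot)$ is convex and lower semicontinuous.

Let $\Theta$ satisfy Assumption 2.1, let $h$ be continuous and monotone, and put $E=\{x\in C:\phi(x)<\infty\}$. For $x\in E$ and $y\in C$, denote the left side of (1) by $G(x,y)$. Then $G(x,\cdot)$ is convex and lower semicontinuous, $G(x,x)=0$, and $G(x,y)+G(y,x)\le0$ for $x,y\in E$. As in [17], we attach to these data the set-valued operator $M=M(\Theta,h,\phi)$ given by

$$Mx=\{g\in H:G(x,y)\ge\langle g,y-x\rangle,\ \forall y\in C\}\quad(x\in E),$$

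and $Mx=\emptyset$ otherwise. Thus $M^{-1}0=GMEP(\Theta,h,\phi)$. Adding two of the defining inequalities shows that $M$ is monotone: $\langle g-g',x-x'\rangle\ge0$ whenever $g\in Mx$ and $g'\in Mx'$.

For $r>0$, the usual resolvent of problem (1) is described by

$$u=T_r^Mx\iff\frac{x-u}{r}\in Mu.\tag{6}$$

The point $u$ is unique by monotonicity. Its existence (see [1, 18] and, for this setting, [8, Lemma 2.4]) serves only to ensure that the algorithm can be run. Our proofs use nothing about resolvents except relation (6) at the iterates.

The next two lemmas are known. The first is Minty's classical argument (compare [1]), and for the second see [3, 19]. We prove both by writing the solution set as an intersection of closed convex sets.

**Lemma 2.2.** *The set $M^{-1}0$ is closed and convex. If $g_k\in Mx_k$, $g_k\to0$ and $x_k\rightharpoonup p$, then $0\in Mp$.*

*Proof.* The set $Z=\{p\in C:G(y,p)\le0,\ \forall y\in E\}$ is closed, convex and contained in $E$. For sequences as in the statement and $y\in E$,

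$$G(y,x_k)\le-G(x_k,y)\le\langle g_k,x_k-y\rangle\to0,$$

so $p\in Z$ by weak lower semicontinuity. Constant sequences give $M^{-1}0\subset Z$, and it remains to prove the reverse inclusion. For $p\in Z$, $y\in E$ and $y_t=p+t(y-p)$ with $0<t<1$, we have

$$0=G(y_t,y_t)\le tG(y_t,y)+(1-t)G(y_t,p)\le tG(y_t,y).$$

By L3, the continuity of $h$ and the lower semicontinuity of $\phi$, it follows that $G(p,y)\ge\limsup_{t\downarrow0}G(y_t,y)\ge0$. $\square$

**Lemma 2.3.** *Let $S:C\to C$ be nonspreading. Then $F(S)$ is closed and convex, and $\|Sy-p\|\le\|y-p\|$ for $y\in C$ and $p\in F(S)$. If $x_k\in C$, $x_k-Sx_k\to0$ and $x_k\rightharpoonup p$, then $p\in F(S)$.*

*Proof.* For $y\in C$, the function $\ell_y(x)=\|x-Sy\|^2-\|x-y\|^2$ is continuous and affine. Hence $Z=\{p\in C:\ell_y(p)\le0,\ \forall y\in C\}$ is closed and convex. A sequence as in the statement is bounded, so replacing $Sx_k$ by $x_k$ in the nonspreading inequality for $x_k,y$ gives $\ell_y(x_k)\le o(1)$. Thus $p\in Z$. Constant sequences give $F(S)\subset Z$, and $\ell_p(p)=\|p-Sp\|^2$ gives $Z\subset F(S)$. $\square$

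## 3 Main results

The following data are fixed throughout this section.

- $C\subset H_1$ and $Q\subset H_2$ are nonempty closed convex subsets of real Hilbert spaces, and $A:H_1\to H_2$ is bounded and linear.
- $\Theta_1$ and $\Theta_2$ satisfy Assumption 2.1 on $C$ and $Q$, and $\phi$ and $\varphi$ are proper, convex and lower semicontinuous on $C$ and $Q$, respectively.
- $h_1$ and $h_2$ are inverse strongly monotone with constants $\theta_1$ and $\theta_2$. The domain of $h_2$ is $Q$. The domain of $h_1$ contains $C$ and the points $y_n$ at which the algorithm evaluates it (for instance, it is $H_1$).
- $S:C\to C$ is nonspreading, and $\Gamma:=\Omega\cap F(S)\ne\emptyset$.
- $f:H_1\to H_1$ is a contraction with constant $\beta\in(0,1)$. The bounded linear operator $D$ on $H_1$ has coefficient $\bar\gamma>0$, that is, $\langle Dx,x\rangle\ge\bar\gamma\|x\|^2$ for all $x$. Finally, $0<\xi<\bar\gamma/\beta$.

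Put $M_0=M(\Theta_1,0,\phi)$, $M_1=M(\Theta_1,h_1,\phi)=M_0+h_1$ and $M_2=M(\Theta_2,h_2,\varphi)$.

**Algorithm 3.1.** Take $x_1\in H_1$, $\lambda>0$, $\alpha_n,\beta_n\in[0,1]$, $w_n\in(0,1)$ and $r_n>0$. Write $e_n=(I-T_{r_n}^{M_2})Ax_n$, set $m_1=-\gamma_1A^*e_1/\lambda$, and for $n\ge1$ compute

$$\begin{cases}m_{n+1}=-\gamma_nA^*e_n/\lambda+\beta_nm_n,\\ y_n=x_n+\lambda m_{n+1},\\ z_n=T_{r_n}^{M_0}(y_n-r_nh_1y_n),\\ u_n=(1-w_n)z_n+w_nSz_n,\\ x_{n+1}=\alpha_n\xi f(x_n)+(I-\alpha_nD)u_n.\end{cases}\tag{7}$$

If $e_n\ne0$, the stepsize $\gamma_n$ lies in $(0,2\tau_n)$, where $\tau_n=\|e_n\|^2/\|A^*e_n\|^2$. If $e_n=0$, it is any nonnegative number.

By (6), the two resolvent steps say that

$$\frac{e_n}{r_n}\in M_2(Ax_n-e_n),\qquad\frac{y_n-z_n}{r_n}-h_1y_n\in M_0z_n.\tag{8}$$

**Lemma 3.2.** *For $p\in\Gamma$ we have $\|e_n\|^2\le\langle A^*e_n,x_n-p\rangle$. In particular, $\tau_n$ is well defined when $e_n\neq0$.*

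*Proof.* Since $0\in M_2(Ap)$, monotonicity and (8) give $\langle e_n,Ax_n-e_n-Ap\rangle\ge0$. $\square$

**Assumption 3.3.** The parameters satisfy:

- (A1) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- (A2) $\sum\beta_n<\infty$;
- (A3) $0<\liminf w_n\le\limsup w_n<1$;
- (A4) $0<\liminf r_n\le\limsup r_n<2\theta_1$;
- (A5) there is $\epsilon>0$ such that $\epsilon\le\gamma_n\le2\tau_n-\epsilon$ whenever $e_n\ne0$.

**Remark 3.4.** We have made explicit the domain of $h_1$ and the meaning of the coefficient of $D$, and restored a missing $A$ in the numerator of [8, (14)]. The substantive corrections to [8, Theorem 3.6] are the following.

1. Read literally, the third line of the algorithm in [8] has $T^{M_1}_{r_n}$ in place of $T^{M_0}_{r_n}$, so $h_1$ acts twice. The estimate [8, (21)] requires this step to fix the solutions, which is true for $T^{M_0}_{r_n}$. The literal iteration is treated in Corollary 3.7.
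2. In [8] it is assumed that $\limsup r_n\le2\max\{\theta_1,\theta_2\}$. The constant $\theta_1$ is needed in [8, (21)], and the strict inequality in [8, (38)].
3. Condition (A5) is absent from the statement in [8], but is used in [8, (32) and (34)].

**Lemma 3.5.** *Let Assumption 3.3 hold and put $v_n=x_n-\gamma_nA^*e_n$. There is $c>0$ such that, for all $p\in\Gamma$ and all large $n$,*

$$\|v_n-p\|^2\le\|x_n-p\|^2-2c\|e_n\|^2,\tag{9}$$

$$\|z_n-p\|^2\le\|y_n-p\|^2-2c\|y_n-z_n\|^2,\tag{10}$$

$$\|u_n-p\|^2\le\|z_n-p\|^2-2c\|z_n-Sz_n\|^2.\tag{11}$$

*Proof.* Choose $c>0$ with $2c\le\min\{\epsilon,\,1-r_n/(2\theta_1),\,w_n(1-w_n)\}$ for large $n$.

Inequality (9) is trivial if $e_n=0$. Otherwise, Lemma 3.2 gives

$$\|v_n-p\|^2\le\|x_n-p\|^2-\frac{\gamma_n(2\tau_n-\gamma_n)}{\tau_n}\|e_n\|^2.$$

Both factors in the numerator are at least $\epsilon$, and one of them is at least $\tau_n$. This proves (9).

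Inequality (10) is the standard forward-backward estimate (compare [20]). Put $d=y_n-z_n$ and $q=h_1y_n-h_1p$. Since $-h_1p\in M_0p$, monotonicity and (8) give

$$\langle d,z_n-p\rangle\ge r_n\langle q,y_n-p-d\rangle\ge r_n\big(\theta_1\|q\|^2-\|q\|\|d\|\big)\ge-\frac{r_n}{4\theta_1}\|d\|^2.$$

Insert this in $\|y_n-p\|^2=\|z_n-p\|^2+\|d\|^2+2\langle d,z_n-p\rangle$.

Finally, (11) follows from Lemma 2.3 and the identity

$$\|u_n-p\|^2=(1-w_n)\|z_n-p\|^2+w_n\|Sz_n-p\|^2-w_n(1-w_n)\|z_n-Sz_n\|^2.\qquad\square$$

**Theorem 3.6.** *Let the data be as at the beginning of this section, and let Assumption 3.3 hold. Then the sequences $\{x_n\}$, $\{y_n\}$ and $\{z_n\}$ of Algorithm 3.1 converge strongly to the point $z=P_\Gamma(I-D+\xi f)(z)$, the unique solution in $\Gamma$ of*

$$\langle(D-\xi f)z,z-x\rangle\le0,\quad\forall x\in\Gamma.\tag{12}$$

*Proof.* **Step 1: the point $z$.** Fix $\mu\in(\xi\beta,\bar\gamma)$ and put $\kappa=\mu-\xi\beta$. Since $\|x-tDx\|^2\le(1-2t\bar\gamma+t^2\|D\|^2)\|x\|^2$, we have

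$$\|I-tD\|\le1-\mu t\quad\text{for all small }t\ge0.\tag{13}$$

The set $\Gamma$ is closed and convex by Lemmas 2.2 and 2.3. By (4), for every $t>0$ the solutions of (12) are exactly the fixed points of $P_\Gamma(I-tD+t\xi f)$. For small $t$ this mapping is a contraction with constant $1-\kappa t$. Hence $z$ exists and is unique.

From now on, $n$ is so large that (9)–(11) hold, (13) holds for $t=\alpha_n$, and $\mu\alpha_n\le\frac12$. Put $b=\xi f(z)-Dz$. Then

$$x_{n+1}-z-\alpha_nb=(I-\alpha_nD)(u_n-z)+\alpha_n\xi\big(f(x_n)-f(z)\big),$$

and therefore

$$\|x_{n+1}-z-\alpha_nb\|\le(1-\mu\alpha_n)\|u_n-z\|+\xi\beta\alpha_n\|x_n-z\|.\tag{14}$$

The two weights on the right add up to $1-\kappa\alpha_n$.

**Step 2: boundedness.** Let $B_n=\max\{\|x_n-z\|,\|y_n-z\|,\|b\|/\kappa\}$. By (10), (11) and (14),

$$\|x_{n+1}-z\|\le(1-\kappa\alpha_n)B_n+\alpha_n\|b\|\le B_n.$$

The first two lines of (7) give $y_{n+1}=v_{n+1}+\beta_{n+1}(y_n-x_n)$. With (9), this yields $B_{n+1}\le(1+2\beta_{n+1})B_n$. By (A2), $\{B_n\}$ is bounded, and hence so are $\{x_n\}$, $\{y_n\}$, $\{z_n\}$ and $\{u_n\}$. The same identity and (5) now give a constant $K\ge0$ such that

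$$\|y_n-z\|^2\le\|v_n-z\|^2+K\beta_n.\tag{15}$$

**Step 3: the recursion.** Apply (5), (14) and the convexity of the square, and then (9)–(11) and (15):

$$\begin{aligned}\|x_{n+1}-z\|^2&\le(1-\mu\alpha_n)\|u_n-z\|^2+\xi\beta\alpha_n\|x_n-z\|^2+2\alpha_n\langle b,x_{n+1}-z\rangle\\&\le(1-\kappa\alpha_n)\|x_n-z\|^2-c\big(\|e_n\|^2+\|y_n-z_n\|^2+\|z_n-Sz_n\|^2\big)\\&\qquad+2\alpha_n\langle b,x_{n+1}-z\rangle+K\beta_n.\end{aligned}$$

Define

$$a_n=\|x_n-z\|^2-c\|e_n\|^2,\qquad R_n=\|e_{n+1}\|^2+\|y_n-z_n\|^2+\|z_n-Sz_n\|^2.$$

The right side of (9) is nonnegative, so $a_n\ge\frac12\|x_n-z\|^2$. Subtracting $c\|e_{n+1}\|^2$ from both sides of the estimate above, we obtain

$$a_{n+1}\le(1-\kappa\alpha_n)a_n+\big[2\alpha_n\langle b,x_{n+1}-z\rangle-cR_n\big]+K\beta_n.\tag{16}$$

**Step 4: for each $\eta>0$, the bracket in (16) is at most $\kappa\eta\alpha_n$ for all large $n$.** Suppose that this fails for infinitely many $n$. Along these indices $\alpha_n>0$,

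$$2\langle b,x_{n+1}-z\rangle>\kappa\eta,\qquad R_n=O(\alpha_n)\to0.$$

Pass to a subsequence of them along which $x_{n+1}\rightharpoonup p$. Then $\langle b,p-z\rangle>0$. Moreover $z_n\rightharpoonup p$, because

$$x_{n+1}-z_n=\alpha_n\big(\xi f(x_n)-Du_n\big)+w_n(Sz_n-z_n)\to0.$$

Lemma 2.3 gives $p\in F(S)$. By (8),

$$\frac{y_n-z_n}{r_n}+h_1z_n-h_1y_n\in M_1z_n,\qquad\frac{e_{n+1}}{r_{n+1}}\in M_2(Ax_{n+1}-e_{n+1}).$$

Both left sides tend to zero, since $R_n\to0$, $\liminf r_n>0$ and $h_1$ is Lipschitz. Also $Ax_{n+1}-e_{n+1}\rightharpoonup Ap$. Lemma 2.2 gives $0\in M_1p$ and $0\in M_2(Ap)$. Thus $p\in\Gamma$, and (12) gives $\langle b,p-z\rangle\le0$, a contradiction.

**Step 5: conclusion.** Fix $\eta>0$. By (16) and Step 4, for every sufficiently large $N$,

$$a_{n+1}-\eta\le(1-\kappa\alpha_n)(a_n-\eta)+K\beta_n,\quad n\ge N.$$

Iterate this inequality. Since $\prod_{n\ge N}(1-\kappa\alpha_n)=0$ by (A1), we get

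$$\limsup_{n\to\infty}a_n\le\eta+K\sum_{n\ge N}\beta_n.$$

Letting $N\to\infty$ and then $\eta\to0$ shows that $a_n\to0$, so $x_n\to z$. Finally, (9), (10) and (15) give

$$\|z_n-z\|^2\le\|y_n-z\|^2\le\|x_n-z\|^2+K\beta_n\to0.\qquad\square$$

The theorem also covers the two versions of the iteration in which $h_1$ is kept inside the resolvent.

**Corollary 3.7.** *Let the data be as above, and let Assumption 3.3 hold.*

*(a) If the third line of (7) is replaced by $z_n=T_{r_n}^{M_1}y_n$, the conclusion of Theorem 3.6 is unchanged. Here $h_1$ need only be defined on $C$.*

*(b) Let $\Gamma'$ be defined like $\Gamma$, with $2h_1$ in place of $h_1$, and suppose that $\Gamma'\ne\emptyset$. If the third line of (7) is replaced by $z_n=T_{r_n}^{M_1}(y_n-r_nh_1y_n)$, as printed in [8], the conclusion holds with $\Gamma'$ in place of $\Gamma$.*

*Proof.* The bifunction $\Theta_1'(x,y)=\Theta_1(x,y)+\langle h_1x,y-x\rangle$ satisfies Assumption 2.1, and $M(\Theta_1',0,\phi)=M_1$. Apply Theorem 3.6 to the triple $(\Theta_1',0,\phi)$ for (a), and to $(\Theta_1',h_1,\phi)$ for (b). $\square$

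**Remark 3.8.** The same proof allows the parameters to approach the excluded endpoints slowly. Keep (A1), (A2) and $\liminf r_n>0$. In place of the rest of Assumption 3.3, suppose that there are $c_n>0$ with $\alpha_n/c_n\to0$ such that, for large $n$,

$$2c_n\le\min\Big\{1-\frac{r_n}{2\theta_1},\,w_n(1-w_n)\Big\},\qquad2c_{n-1}\le\gamma_n\le2\tau_n-2c_{n-1}\ \text{ if }e_n\ne0.$$

Then (9) holds with $c_{n-1}$, and (10) and (11) hold with $c_n$. For $a_n=\|x_n-z\|^2-c_{n-1}\|e_n\|^2$ we obtain (16) with $c_nR_n$ in place of $cR_n$. In Step 4 we get $R_n=O(\alpha_n/c_n)\to0$, and nothing else changes. Related ratio conditions, for vanishing resolvent parameters, appear in [21].

## 4 Numerical examples

All the examples can be computed exactly. In the first three we take

$$H_1=H_2=C=\mathbb R,\quad A=D=S=I,\quad\Theta_1=\Theta_2=0,\quad h_2=0,\quad\varphi=0,\quad f\equiv1,$$

with $\xi=\lambda=\theta_1=\theta_2=1$, $\beta=\frac14$, $\bar\gamma=w_n=\frac12$ and $\beta_n=0$. Then $x_{n+1}=\alpha_n+(1-\alpha_n)z_n$. Each of the three satisfies the hypotheses printed in [8] and omits just one correction from Remark 3.4.

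**Example 4.1** ($h_1$ counted twice). Let $Q=\mathbb R$, $h_1\equiv1$, $\phi(x)=x^2/2$, $r_n=1$ and $\alpha_n=1/(n+2)$. Then $e_n=0$, $\Gamma=\{-1\}$ and $\Gamma'=\{-2\}$. The printed iteration gives $z_n=(x_n-2)/2$, and $x_n\to-2\notin\Gamma$ by Corollary 3.7(b).

**Example 4.2** (the stepsize). Let $Q=\{0\}$, $h_1=0$, $\phi=0$ and $r_n=1$. Then $\Gamma=\{0\}$, $e_n=x_n$ and $\tau_n=1$. With $t_n=\gamma_n\in(0,2)$, the iteration reads

$$x_{n+1}=\alpha_n+(1-\alpha_n)(1-t_n)x_n.\tag{17}$$

If $\alpha_n=\frac1{n+2}$, $t_n=\frac1{n+1}$ and $x_1=\frac12$, then $x_n=\frac12$ for all $n$. If instead

$$\alpha_{2k-1}=\frac1{k+2},\quad\alpha_{2k}=0,\quad t_{2k-1}=2-\frac1{k+1},\quad t_{2k}=2-\frac2{k+4},\quad x_1=-\frac14,\tag{18}$$

then $x_{2k-1}=-\frac14$ and $x_{2k}=\frac{k+4}{4(k+2)}$ for all $k\ge1$. So neither inequality in (A5) can be dropped.

**Example 4.3** (the resolvent parameter). Let $Q=\mathbb R$, $h_1=I$ and $\phi=0$. Then $\Gamma=\{0\}$, $e_n=0$, and Algorithm 3.1 becomes (17) with $t_n=r_n$. For the choice (18) we have $r_n\in(0,2\theta_1)$ and $r_n\to2\theta_1$, and $\{x_n\}$ diverges. Since $h_2=0$, we may also take $\theta_2=2$. Hence even $\limsup r_n<2\max\{\theta_1,\theta_2\}$ is insufficient.

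In Examples 4.2 and 4.3, the inequalities of Remark 3.8 hold for large $n$ with $c_n=1/(10n)$. The condition $\alpha_n/c_n\to0$ there therefore cannot be weakened to boundedness.

**Example 4.4** (why the proof uses $e_{n+1}$). Let $H_1=H_2=\ell^2$, with orthonormal basis $\delta_0,\delta_1,\dots$. Let $Q=\{0\}$, $A\delta_0=\delta_0$ and $A\delta_k=\delta_k/k$ for $k\ge1$. At the point $x=\delta_k+k^{-2}\delta_0$ we have

$$e=Ax,\qquad A^*e=k^{-2}(\delta_k+\delta_0),\qquad2\tau=k^2+1.$$

The stepsize $\gamma=k^2$ satisfies (A5) with $\epsilon=1$, and gives $v=x-\gamma A^*e=(k^{-2}-1)\delta_0$. As $k\to\infty$, both $\|e\|$ and $\|x\|-\|v\|$ tend to zero, whereas $\|x-v\|=\sqrt2$. Thus these steps do not form a strongly quasi-nonexpansive sequence, and a small residual $e_n$ does not by itself make $y_n$ close to $x_n$. The proof of Theorem 3.6 avoids this difficulty by testing the second equilibrium problem at $Ax_{n+1}$.
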